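# Best Proximity Points without the P-Property Characterize Hilbert Spaces in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a bounded closed convex subset of a real Banach space $X$ with $\dim X\ge2$, let $D\subset X$ be arbitrary, and let $S:C\to D$ map the nonempty proximal set $C_0$ into $D_0$. We prove that all such nonexpansive mappings have best proximity points if and only if $X$ is a Hilbert space or a strictly convex plane. For contractions, the spaces are exactly the Hilbert spaces and all planes. A sufficiently small Lipschitz constant guarantees existence if and only if the duality mapping satisfies an angle condition on the unit sphere. This condition makes $X$ isomorphic to a Hilbert space, and it fails in every $L^p$ space with $p\ne2$ of dimension at least three. An application to split problems and an explicit example are included.

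*2020 Mathematics Subject Classification.* 47H09; 46C15; 41A65; 47J25.

*Keywords.* Best proximity point; P-property; characterization of Hilbert spaces; duality mapping; shrinking projection method.

## 1. Introduction

Let $C$ and $D$ be nonempty subsets of a real Banach space $X$, and put $d=d(C,D)=\inf\{\|x-y\|:x\in C,\ y\in D\}$. For a mapping $S:C\to D$, the best proximity point problem asks for

$$p\in C\quad\text{with}\quad\|p-Sp\|=d.\tag{1}$$

Its solution set is written $\mathrm{Best}_CS$. The *proximal sets* are

$$C_0=\{x\in C:\|x-y\|=d\text{ for some }y\in D\},\qquad D_0=\{y\in D:\|x-y\|=d\text{ for some }x\in C\}.$$

The pair $(C,D)$ has the *P-property* if $\|x-x'\|=\|y-y'\|$ whenever $x,x'\in C$, $y,y'\in D$ and $\|x-y\|=\|x'-y'\|=d$.

In 2011, Sankar Raj [3] proved an existence theorem that contains the following statement.

**Theorem 1.1.** *Suppose that $C$ and $D$ are closed, $C_0\neq\emptyset$, and $(C,D)$ has the P-property. Then every contraction $S:C\to D$ with $S(C_0)\subset D_0$ has a unique best proximity point.*

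The equality in the P-property was later weakened to $\|x-x'\|\le\|y-y'\|$ [4]. Sankar Raj and Eldred [5] showed that all closed convex pairs have the P-property exactly when $X$ is strictly convex. Existence results for convex pairs in Hilbert spaces can be found in [6]. The results of [7, 8] avoid the P-property, but they impose their Lipschitz-type condition on the nearest points to the values of $S$, rather than on $S$ itself.

In 2021, Suantai and Tiammee [1] applied the shrinking projection method of [9] to the split best proximity point and equilibrium problem of [2]. They pose the problem in Banach spaces, and their lemmas on best proximity points require convexity of $C$ only. Their theorem, however, is set in a Hilbert space. It takes $D$ convex in order to use the P-property, and it assumes $\mathrm{Best}_CS\ne\emptyset$ in addition to $S(C_0)\subset D_0$. This suggests a question.

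> Let $C$ be bounded, closed and convex, let $C_0\ne\emptyset$ and $S(C_0)\subset D_0$, and assume nothing about $D$. In which spaces does a Lipschitz bound on $S$ force (1) to have a solution?

We answer it in three forms, for $\dim X\ge2$.

- Nonexpansiveness suffices exactly in Hilbert spaces and strictly convex planes (Theorem 3.2).
- Being a contraction suffices exactly in Hilbert spaces and planes (Theorem 3.2).
- Some positive Lipschitz constant suffices exactly when the constant $\delta(X)$ of Definition 2.2 is positive (Theorem 3.3). Such a space is isomorphic to a Hilbert space (Theorem 3.4).

Existence for contractions in Hilbert spaces is immediate from the nonexpansiveness of metric projections. To our knowledge, the three characterizations are new.

The closest geometric result is due to Phelps [10]: in dimension at least three, metric projections onto convex sets are all nonexpansive only in inner product spaces. An expanding projection does not by itself give a counterexample to our question, as the positive answer for contractions in every plane shows. Our isometric argument relies on Kakutani's theorem [11]. The constant $\delta(X)$ adapts the notion of a $\delta$-monotone mapping, studied by Kovalev [13], to the unit sphere. Theorem 3.4 resembles the complemented subspaces theorem [14], which we do not use.

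## 2. Preliminaries

Throughout, $X$ is a real Banach space with $\dim X\ge2$, and a *plane* is a space of dimension two. We write $F(T)$ for the fixed point set of $T$ and $P_C$ for the metric projection onto $C$. A *norming pair* is a pair $(b,g)\in X\times X^*$ with $\|b\|=\|g\|=g(b)=1$.

**Definition 2.1.** A triple $(C,D,S)$ with $S:C\to D$ is *admissible* if $C$ is closed and convex, $C_0\ne\emptyset$ and $S(C_0)\subset D_0$. It is a *$k$-counterexample* if, moreover, $C$ is a segment, $D$ is compact, $d>0$, $S$ is $k$-Lipschitz and $\mathrm{Best}_CS=\emptyset$.

Note that $\operatorname{dist}(Sx,C)\ge d$ for all $x\in C$. A *proximal orbit* is a sequence $\{x_n\}_{n\ge0}$ in $C$ with $\|Sx_n-x_{n+1}\|=d$ for all $n$. Thus $x_{n+1}$ is a nearest point of $C$ to $Sx_n$. In an admissible triple, every point of $C_0$ starts a proximal orbit contained in $C_0$. If $S$ is continuous, the limit of a convergent proximal orbit solves (1).

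**Definition 2.2.** Let $\delta(X)$ be the largest $\delta\in[0,1]$ such that all norming pairs $(b_1,g_1)$ and $(b_2,g_2)$ satisfy

$$(g_1-g_2)(b_1-b_2)\ge\delta\,\|g_1-g_2\|\,\|b_1-b_2\|.\tag{2}$$

By the Hahn–Banach theorem, $\delta(E)\ge\delta(X)$ for subspaces $E\subset X$. Also, $\delta(E^*)=\delta(E)$ when $\dim E<\infty$.

The next three lemmas are known.

**Lemma 2.3.** *Let $C$ be a nonempty closed convex subset of a Hilbert space $H$. Then*

$$\|P_Cy-P_Cy'\|^2+\|(y-P_Cy)-(y'-P_Cy')\|^2\le\|y-y'\|^2\qquad(y,y'\in H).$$

*If $T:C\to C$ is nonexpansive, then $F(T)$ is closed and convex. It is nonempty if $T$ has a bounded orbit (see [15]).*

**Lemma 2.4 (see [11, 12]).** *A three-dimensional real normed space is Euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm one.*

**Lemma 2.5 (see [16]).** *Let $K$ be a nonempty closed convex subset of a Hilbert space $H$. Let $f:K\times K\to\mathbb R$ satisfy $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$. Suppose that $f$ is upper semicontinuous along segments in its first variable, and convex and lower semicontinuous in its second. For $r>0$ and $x\in H$ there is a unique $z=T_r^fx\in K$ with*

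$$f(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\qquad(y\in K).$$

*The mapping $T_r^f$ is firmly nonexpansive, and its fixed point set is $EP(f)=\{z\in K:f(z,y)\ge0\text{ for all }y\in K\}$.*

We now prove three geometric lemmas. The first converts a short path into a counterexample.

**Lemma 2.6.** *Let $C=[c_0,c_1]$ and $d>0$. Let $\zeta:[0,1]\to X$ be a path of length $\ell$ on which $\operatorname{dist}(\cdot,C)\ge d$. Suppose that, for $i=0,1$, we have $\|\zeta(i)-c_i\|=d$ and $c_i$ is the only nearest point of $C$ to $\zeta(i)$. If $\ell<k\|c_1-c_0\|$, then $X$ contains a $k$-counterexample.*

*Proof.* Parametrize $\zeta$ with constant speed and put

$$\tilde\zeta(s)=\zeta(s)+\varepsilon s(1-s)(\zeta(s)-c_0).$$

For small $\varepsilon>0$, this path is $k\|c_1-c_0\|$-Lipschitz. The function $\operatorname{dist}(\cdot,C)$ is convex and vanishes at $c_0$, so

$$\operatorname{dist}(\tilde\zeta(s),C)\ge(1+\varepsilon s(1-s))\,d>d\qquad(0<s<1).$$

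Let $D=\tilde\zeta([0,1])$ and $S((1-s)c_0+sc_1)=\tilde\zeta(1-s)$. Then $S$ is $k$-Lipschitz, $d(C,D)=d$, $C_0=\{c_0,c_1\}$ and $D_0=\{\zeta(0),\zeta(1)\}=S(C_0)$. A best proximity point would belong to $C_0$. However, $\|c_i-Sc_i\|=\|c_i-\zeta(1-i)\|>d$ for $i=0,1$. $\square$

**Lemma 2.7.** *Let $X$ be a plane, $C\subset X$ nonempty, compact and convex, $d\ge0$, and $\Gamma=\{y:\operatorname{dist}(y,C)=d\}$. There is a mapping $\pi:\Gamma\to C$ with $\|y-\pi y\|=d$ such that*

$$\|\pi y-\pi y'\|+\|(y-\pi y)-(y'-\pi y')\|\le\ell\tag{3}$$

*whenever $y,y'\in\Gamma$ are joined by a path of length $\ell$ on which $\operatorname{dist}(\cdot,C)\ge d$.*

*Proof.* For $d=0$, take the identity. Let $d>0$.

*Step 1.* Let $G$ be a convex polygon with interior. Consider a path that has endpoints in $\partial G$ and misses $\operatorname{int}G$. We claim that its endpoints are joined in $\partial G$ by a path that is no longer.

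Treat the finitely many closed half-planes defining $G$ in turn. If the path leaves one of them, replace the part between its first and last visits to the bounding line by a chord. The new path is no longer, misses $\operatorname{int}G$, and lies in this half-plane and in all those treated earlier. The final path therefore lies in $\partial G$.

*Step 2.* Choose convex polygons $C^n\subset C$ and $B^n\subset\{x:\|x\|\le d\}$ that converge to these two sets in the Hausdorff metric. We take $B^n$ with interior and allow $C^n$ to be degenerate. Put $G^n=C^n+B^n$.

The boundary of $G^n$ is obtained by concatenating the oriented edges of $C^n$ and $B^n$ in the cyclic order of their directions. Here a segment has two opposite edges and a point has none. This gives a continuous mapping $\pi_n:\partial G^n\to C^n$ with $z-\pi_nz\in B^n$, such that on each concatenated edge either $\pi_n$ or $I-\pi_n$ is constant. Summing along edges, we find that

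$$\|\pi_nz-\pi_nz'\|+\|(z-\pi_nz)-(z'-\pi_nz')\|\tag{4}$$

is at most the length of either arc of $\partial G^n$ from $z$ to $z'$. By Step 1, it is at most the length of any path from $z$ to $z'$ that misses $\operatorname{int}G^n$.

*Step 3.* We have $\operatorname{int}G^n\subset\{y:\operatorname{dist}(y,C)<d\}$. For $y\in\Gamma$, choose a nearest point $y^n\in G^n$. Then $y^n\in\partial G^n$, $y^n\to y$, and $[y,y^n]$ misses $\operatorname{int}G^n$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and put $\pi y=\lim_{\mathcal U}\pi_ny^n\in C$. Then $\|y-\pi y\|\le d$, so equality holds. For $y,y'$ as in the statement, the quantity (4) at $y^n,y'^n$ is at most $\ell+\|y-y^n\|+\|y'-y'^n\|$. Passing to the limit gives (3). $\square$

**Lemma 2.8.** *If $\dim X\ge3$ and $\delta(X)>0$, then $X$ is strictly convex and smooth.*

*Proof.* Both properties can be checked on three-dimensional subspaces $E$. Since $\delta(E^*)=\delta(E)\ge\delta(X)$, it is enough by duality to prove that a three-dimensional space with $\delta=\delta(E)>0$ is strictly convex.

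Suppose that, for some unit functional $g$, the face $Y=\{b:\|b\|=g(b)=1\}$ has more than one point. Let $b,b'\in Y$, and let $(z,g_z)$ be a norming pair with $z\notin Y$. Then $g_z\neq g$. Apply (2) to $(z,g_z)$ and each of $(b,g)$, $(b',g)$. Adding and dividing by $\|g_z-g\|$, we get

$$\delta\|b-b'\|\le\delta(\|z-b\|+\|z-b'\|)\le\|2z-b-b'\|.\tag{5}$$

Every boundary point of $Y$ in the affine plane $\{g=1\}$ is a limit of unit vectors outside $Y$. Indeed, we may normalize nearby points of that plane that are not in $Y$. Hence (5) also holds when $z$ is such a boundary point.

If $Y$ is a segment, the choice $b\neq b'$, $z=(b+b')/2$ contradicts (5). Otherwise, parametrize the boundary of $Y$ by arc length as $\eta(s)$, and choose $s$ where $\eta'(s)$ exists and is nonzero. Taking $z=\eta(s)$, $b=\eta(s+t)$ and $b'=\eta(s-t)$ contradicts (5) as $t\to0$. $\square$

## 3. Main results

We begin with Hilbert spaces. The identity $\mathrm{Best}_CS=F(P_CS|_{C_0})$ is known [17]. It does not yield existence here, because $C_0$ need not be convex. The following theorem removes the restriction to $C_0$.

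**Theorem 3.1 (Existence theorem).** *Let $(C,D,S)$ be an admissible triple in a Hilbert space, with $S$ nonexpansive. Then $\mathrm{Best}_CS=F(P_CS)$. This set is closed and convex, and it is nonempty if $C_0$ is bounded.*

*Proof.* If $p\in\mathrm{Best}_CS$, then $p$ is a nearest point of $C$ to $Sp$, so $p=P_CSp$.

Conversely, let $q=P_CSq$, and take a proximal orbit $\{x_n\}\subset C_0$. Then $x_{n+1}=P_CSx_n$, and Lemma 2.3 gives

$$\|x_{n+1}-q\|^2+\|(Sx_n-x_{n+1})-(Sq-q)\|^2\le\|Sx_n-Sq\|^2\le\|x_n-q\|^2.$$

Summation over $n$ shows that $Sx_n-x_{n+1}\to Sq-q$. Therefore $\|Sq-q\|=d$. The remaining assertions follow from Lemma 2.3, applied to $P_CS:C\to C$. $\square$

**Theorem 3.2 (Characterization theorem).** *Consider all admissible triples $(C,D,S)$ in $X$ with $C$ bounded.*

1. *$\mathrm{Best}_CS\ne\emptyset$ whenever $S$ is a contraction if and only if $X$ is a Hilbert space or a plane.*
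2. *$\mathrm{Best}_CS\ne\emptyset$ whenever $S$ is nonexpansive if and only if $X$ is a Hilbert space or a strictly convex plane.*

*Moreover, every non-Hilbert space of dimension at least three contains a $k$-counterexample for some $k<1$.*

*Proof.* Hilbert spaces are covered by Theorem 3.1.

*Step 1: contractions in planes.* Let $X$ be a plane, let $S$ be $k$-Lipschitz, and take $\pi$ from Lemma 2.7. Starting at $x_0\in C_0$, the rule $x_{n+1}=\pi Sx_n$ defines a proximal orbit in $C_0$. Put $v_n=Sx_n-x_{n+1}$. The image of $[x_n,x_{n+1}]$ under $S$ is a path in $D$ of length at most $k\|x_n-x_{n+1}\|$. Thus (3) gives

$$\|x_{n+1}-x_{n+2}\|+\|v_n-v_{n+1}\|\le k\|x_n-x_{n+1}\|.\tag{6}$$

If $k<1$, the orbit converges, and its limit solves (1).

*Step 2: nonexpansive mappings in strictly convex planes.* Nearest points are now unique, so every proximal orbit satisfies (6) with $k=1$. The proximal orbits form a nonempty, compact, shift-invariant subset of $C^{\mathbb N}$. Choose one that minimizes $\rho=\|x_0-x_1\|$.

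By minimality and (6), we have $\|x_n-x_{n+1}\|=\rho$ and $v_n=v_0$ for all $n$. Hence $\|Sx_n-Sx_{n+1}\|=\rho$. Put $m_n=(x_n+x_{n+1})/2$. The point $Sm_n$ lies within $\rho/2$ of both $Sx_n$ and $Sx_{n+1}$, so strict convexity gives

$$Sm_n=\tfrac12(Sx_n+Sx_{n+1})=m_{n+1}+v_0.$$

Thus $\{m_n\}$ is also a proximal orbit, and $\|m_{n+1}-m_n\|\ge\rho$ for all $n$. But $m_{n+1}-m_n$ is the average of $x_{n+1}-x_n$ and $x_{n+2}-x_{n+1}$, both of norm $\rho$. These two vectors must therefore be equal, and $x_n=x_0+n(x_1-x_0)$. Since $C$ is bounded, $\rho=0$ and $x_0\in\mathrm{Best}_CS$.

*Step 3: spaces that are not strictly convex.* Choose linearly independent $u,w$ with $\|u\|=\|u\pm w\|=1$. Put

$$C=[-u,u],\qquad S(tu)=-tu+(1-|t|)w,\qquad D=S(C).$$

Then $S$ is nonexpansive, $d=0$ and $C_0=D_0=\{\pm u\}$. Since $S$ interchanges $u$ and $-u$, the triple is admissible and has no best proximity point.

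*Step 4: non-Hilbert spaces of dimension at least three.* The parallelogram law fails in some three-dimensional subspace $E$. We claim that $E$ has a norming pair $(u,g)$, with $u$ a smooth point of the norm of $E$, and a vector $w\in\ker g$ such that

$$\operatorname{dist}(w,\mathbb Ru)<\|w\|.\tag{7}$$

Otherwise, the projection $x\mapsto x-g(x)u$ has norm one for every smooth unit vector $u$. Smooth points are dense, so by compactness every line through the origin is the kernel of a projection of norm one. The adjoints are projections of norm one onto all two-dimensional subspaces of $E^*$. By Lemma 2.4, $E^*$ is Euclidean, and so is $E$. This contradiction proves the claim.

Scale $w$ so that $\operatorname{dist}(w,\mathbb Ru)=1$. By (7), the minimizers of $t\mapsto\|w-tu\|$ form a compact interval that misses $0$. Replacing $w$ by $-w$ if necessary, we may assume that its left endpoint $a$ is positive.

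The function $\operatorname{dist}(\cdot,\mathbb Ru)$ is a norm on the two-dimensional space $\ker g$. Following half of its unit circle, we obtain an $L$-Lipschitz path $\omega:[-1,1]\to\ker g$, for some $L$, with

$$\omega(\pm1)=\pm w,\qquad\operatorname{dist}(\omega(s),\mathbb Ru)=1.$$

For $M>0$, consider a segment and half a turn of a helix around it:

$$C=\{tu:|t|\le M+a\},\qquad\zeta(s)=Msu+\omega(s)\quad(-1\le s\le1).$$

We have $\operatorname{dist}(\zeta(s),C)\ge1$. The endpoints $\pm(Mu+w)$ are at distance $1$ from $C$. By the choice of $a$, their only nearest points are $\pm(M+a)u$.

The norm of $E$ is Fréchet differentiable at $u$, with derivative $g$. Hence the length of $\zeta$ is at most

$$2\max\{\|Mu+z\|:z\in\ker g,\ \|z\|\le L\}=2M+o(1)\qquad(M\to\infty).$$

For large $M$ this is less than $2M+2a$, the length of $C$. Lemma 2.6 now yields a $k$-counterexample with $k<1$. $\square$

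When $d=0$, inequality (6) holds trivially in every dimension. Steps 1 and 2 then apply to any compact convex $C$, with strict convexity assumed in Step 2. So the obstruction in Step 4 comes from the positive distance between the sets.

We next ask whether a smaller Lipschitz constant can overcome it.

**Theorem 3.3 (Small Lipschitz constants).** *Let $\delta=\delta(X)$ and $0<k\le1$.*

1. *If $k<\delta/(1+\delta)$, then every admissible triple with $C$ bounded and $S$ $k$-Lipschitz has a best proximity point.*
2. *If $k>8\delta$, then $X$ contains a $k$-counterexample.*

*Proof.* 1. By Theorem 3.2 we may assume $\dim X\ge3$. Then $X$ is strictly convex by Lemma 2.8. It suffices to show that a proximal orbit $\{x_n\}$ converges. This is clear for $d=0$, so let $d>0$ and put $b_n=(Sx_n-x_{n+1})/d$.

Separate $C$ from the open ball of radius $d$ about $Sx_n$. We obtain a norming pair $(b_n,g_n)$ such that $g_n$ attains its maximum over $C$ at $x_{n+1}$. For $\phi=g_n-g_{n+1}$, this gives $\phi(x_{n+1}-x_{n+2})\ge0$. Therefore

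$$\delta d\,\|\phi\|\,\|b_n-b_{n+1}\|\le d\,\phi(b_n-b_{n+1})\le\phi(Sx_n-Sx_{n+1})\le k\|\phi\|\,\|x_n-x_{n+1}\|.$$

If $\phi=0$, strict convexity gives $b_n=b_{n+1}$. So in either case $d\|b_n-b_{n+1}\|\le(k/\delta)\|x_n-x_{n+1}\|$, and

$$\|x_{n+1}-x_{n+2}\|\le k(1+1/\delta)\|x_n-x_{n+1}\|.$$

The factor is less than one, and the orbit converges.

2\. Choose norming pairs $(b_1,g_1)$, $(b_2,g_2)$ such that $\phi=g_1-g_2$ and $\beta=b_1-b_2$ satisfy

$$\phi(\beta)<\tfrac k8\|\phi\|\,\|\beta\|.$$

Put $a_1=1-g_1(b_2)\ge0$ and $a_2=1-g_2(b_1)\ge0$. Then $a_1+a_2=\phi(\beta)<1/2$. In particular, $\phi\neq0$, $\beta\ne0$ and $g_2(b_1)>0$. Fix $r$ with

$$\frac{2\phi(\beta)}{\|\phi\|}<r<\frac{k\|\beta\|}4.\tag{8}$$

We claim that some $z$ satisfies

$$\|z\|\le r,\qquad g_1(z)>a_1,\qquad-g_2(z)>a_2.\tag{9}$$

If not, separate the convex set $\{(g_1(z),-g_2(z)):\|z\|\le r\}$ from the quadrant $(a_1,\infty)\times(a_2,\infty)$. This gives $\lambda,\mu\ge0$ with $\max\{\lambda,\mu\}=1$ and

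$$r\|\lambda g_1-\mu g_2\|\le\lambda a_1+\mu a_2\le\phi(\beta).$$

On the other hand, as in the Massera–Schäffer inequality [18],

$$\|\phi\|\le\|\lambda g_1-\mu g_2\|+|\lambda-\mu|\le2\|\lambda g_1-\mu g_2\|.$$

Together these contradict (8), which proves the claim.

Put $u=\beta-z$ and $C=[0,u]$. Since $g_1(\beta)=a_1$ and $g_2(\beta)=-a_2$, (9) gives $g_1(u)<0<g_2(u)$. Let $y_1=b_1$ and $y_2=u+b_2=b_1-z$. For $t>0$,

$$\|y_1-tu\|\ge1-tg_1(u)>1,\qquad\|y_2-(1-t)u\|\ge1+tg_2(u)>1.$$

So $y_1$ and $y_2$ are at distance $1$ from $C$, with unique nearest points $0$ and $u$.

Join them by two segments through $y'=y_2+rb_1$. On $[y_1,y']$ we have $g_1\ge1=1+\max_Cg_1$. On $[y',y_2]$ we have $g_2\ge g_2(y_2)=1+\max_Cg_2$. Hence $\operatorname{dist}(\cdot,C)\ge1$ on this path. By (8), its length is at most

$$\|rb_1-z\|+r\le3r<k\|\beta\|-r\le k\|u\|.$$

Lemma 2.6 completes the proof. $\square$

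**Theorem 3.4 (Isomorphism theorem).** *If $X$ is infinite-dimensional and $\delta=\delta(X)>0$, then $X$ has a Hilbert norm $|\cdot|$ with $\|x\|\le|x|\le(1+2/\delta)\|x\|$ for all $x$.*

*Proof.* Let $W\ne\{0\}$ be a finite-dimensional subspace. Choose a unit vector $e$ with $\operatorname{dist}(e,W)=1$, and put $E=W\oplus\mathbb Re$. By Lemma 2.8, $E$ is strictly convex and its norm is $C^1$ away from $0$. The derivative of the norm at $e$ is $z+te\mapsto t$. Thus, near $e$, the unit sphere of $E$ is a graph

$$b(w)=w+(1-\psi(w))e\qquad(w\in W\text{ near }0),$$

where $\psi$ is $C^1$ and strictly convex, $\psi(0)=0$ and $\psi'(0)=0$.

Take $w_1,w_2$ near $0$, and put $b_i=b(w_i)$ and $p_i=\psi'(w_i)\in W^*$. The norming functional of $b_i$ on $E$ is

$$g_i(z+te)=\frac{p_i(z)+t}{N_i},\qquad N_i=1-\psi(w_i)+p_i(w_i)\ge1.$$

A direct calculation gives

$$0\le1-g_1(b_2)=\frac{\psi(w_2)-\psi(w_1)-p_1(w_2-w_1)}{N_1}.$$

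Adding the symmetric identity and using $N_i\ge1$, we obtain

$$(g_1-g_2)(b_1-b_2)\le(p_1-p_2)(w_1-w_2).$$

Evaluation of $g_1-g_2$ at $z-p_2(z)e$ shows that $\|p_1-p_2\|\le N_1(1+\|p_2\|)\|g_1-g_2\|$. As $w_1,w_2\to0$, the factor $N_1(1+\|p_2\|)$ tends to $1$, and $\|b_1-b_2\|\ge(1-o(1))\|w_1-w_2\|$. Fix $0<\delta'<\delta$. By (2) in $E$, on some ball about $0$ we have

$$(\psi'(w_1)-\psi'(w_2))(w_1-w_2)\ge\delta'\|\psi'(w_1)-\psi'(w_2)\|\,\|w_1-w_2\|.\tag{10}$$

We now mollify, as is usual for $\delta$-monotone mappings. Convolve $\psi$ with a smooth probability density of small support. On a smaller ball the result is smooth and strictly convex, and it satisfies (10) by the triangle inequality. Its Hessian at some point is a nonzero positive semidefinite form $h$. Differentiating (10) there gives

$$h(z,z)\ge\delta'\|z\|\,h(z,z')\qquad(z,z'\in W,\ \|z'\|=1).\tag{11}$$

Let $m$ and $M$ be the minimum and maximum of $h(z,z)^{1/2}$ on the unit sphere of $W$. Let them be attained at $z_1$ and $z_2$, with signs chosen so that $h(z_1,z_2)\ge0$. For $m/M<t<1$ and $z=z_1+tz_2$, we have $h(z,z_2)>0$, $\|z\|\ge1-t$ and

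$$h(z,z)=m^2+2t\,h(z_1,z_2)+t^2M^2\le2t\,h(z,z_2).$$

By (11), $2t\ge\delta'(1-t)$. It follows that $m/M\ge\delta'/(2+\delta')$, which is also true if $m=M$.

Rescale $h$ so that $m=1$, and let $\delta'\to\delta$. By compactness, $W$ has a Euclidean norm $|\cdot|_W$ between $\|\cdot\|$ and $(1+2/\delta)\|\cdot\|$. The passage to $X$ is standard (compare [19]). Take the pointwise limit of $|\cdot|_W$ along an ultrafilter refining the inclusion order on finite-dimensional subspaces. The limit is a norm with the same bounds, and it satisfies the parallelogram law. $\square$

**Corollary 3.5.** *Let $\dim X\ge3$. Then $X$ contains a $k$-counterexample for every $k>0$ in each of the following cases:*

1. *$X$ is not strictly convex, or not smooth;*
2. *$X$ is not isomorphic to a Hilbert space;*
3. *$X$ is an $L^p$ space with $1\le p\le\infty$ and $p\ne2$.*

*If $X$ is infinite-dimensional and has no $k$-counterexample for some $k\in(0,1]$, then its Banach–Mazur distance from a Hilbert space is at most $1+16/k$.*

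*Proof.* In view of Lemma 2.8 and Theorems 3.3 and 3.4, it remains to show that $\delta(\ell_p^3)=0$ for $1<p<\infty$, $p\ne2$.

For small $s>0$, put $t=s^{p/2}$. The vectors $(1\pm t,\,1\mp t,\,\pm s)$ have equal norms. Their norming functionals are a common multiple of $((1\pm t)^{p-1},(1\mp t)^{p-1},\pm s^{p-1})$. For the normalized pairs, the left side of (2) has order $t^2+s^p=2s^p$. The product of norms on the right has order $(t+s^{p-1})(t+s)\ge t(s+s^{p-1})$. The quotient is $O(s^{|p-2|/2})$, which tends to $0$. $\square$

**Remark 3.6.** The order $1/k$ in Corollary 3.5 is optimal. Give $\ell_2$ the norm $\|x\|=(\|x\|_4^2+n^{-1/2}\|x\|_2^2)^{1/2}$. The convex function $\Psi=\frac12\|\cdot\|^2$ satisfies $\Psi(x+z)\le\Psi(x)+\Psi'(x)z+\frac32\|z\|^2$. The usual cocoercivity estimate and the Euclidean term in $\Psi$ give, respectively,

$$\phi(\beta)\ge\tfrac13\|\phi\|^2,\qquad\phi(\beta)\ge\tfrac12n^{-1/2}\|\beta\|^2,$$

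where $\phi=g_1-g_2$ and $\beta=b_1-b_2$ come from any two norming pairs. Thus $\delta\ge n^{-1/4}/\sqrt6$, and there is no $k$-counterexample for $k=n^{-1/4}/5$. The first $n$ coordinates span a space $\sqrt2$-isomorphic to $\ell_4^n$, and the distance between $\ell_4^n$ and $\ell_2^n$ is $n^{1/4}$. So the distance from a Hilbert space exceeds $1/(8k)$.

Finally, we return to the split problem of [1, 2]. By Theorem 3.1, the algorithm of [1] both tests solvability and finds a solution when $D$ is arbitrary. We start it from $C$, since $C_0$ may be nonconvex, and we keep $\alpha_n$ away from zero. The convergence argument is the standard one from [1, 9].

**Corollary 3.7.** *Let $H_1,H_2$ be real Hilbert spaces, and let $(C,D,S)$ be admissible in $H_1$ with $S$ nonexpansive. Let $K\subset H_2$ and $f$ be as in Lemma 2.5. Let $A:H_1\to H_2$ be bounded and linear, with $A(C)\cap EP(f)\ne\emptyset$. Fix $r,\gamma>0$ with $\gamma\|A\|^2\le1$, and let $0<\alpha\le\alpha_n\le1$. Starting from $x_0\in Q_0=C$, define*

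$$\begin{cases}u_n=(1-\alpha_n)x_n+\alpha_nP_CSx_n,\\ y_n=P_C[u_n+\gamma A^*(T_r^f-I)Au_n],\\ Q_{n+1}=\{v\in Q_n:\|y_n-v\|\le\|u_n-v\|\le\|x_n-v\|\},\\ x_{n+1}=P_{Q_{n+1}}x_0.\end{cases}$$

*Then $\Omega=\{p\in\mathrm{Best}_CS:Ap\in EP(f)\}$ is nonempty if and only if all $Q_n$ are nonempty and $\{x_n\}$ is bounded. In that case $x_n\to P_\Omega x_0$ strongly.*

*Proof.* Put $T=P_CS$ and $V=P_C[I+\gamma A^*(T_r^f-I)A]$. Let $q\in C$ with $Aq\in EP(f)$, let $x\in C$, and put $w=(T_r^f-I)Ax$. Firm nonexpansiveness gives $\langle Ax-Aq,w\rangle\le-\|w\|^2$, and hence

$$\|Vx-q\|^2\le\|x-q\|^2-\gamma\|w\|^2.\tag{12}$$

It follows that $F(V)=C\cap A^{-1}(EP(f))$. By Theorem 3.1, $\Omega=F(T)\cap F(V)$, which is closed and convex. By (12) and the nonexpansiveness of $T$, it lies in each of the closed convex sets $Q_n$. So if $\Omega\ne\emptyset$, the sequence is defined and $\|x_n-x_0\|\le\operatorname{dist}(x_0,\Omega)$.

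Now suppose that the sequence is defined and bounded. For $m\ge n$,

$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2,$$

so $x_n$ converges to some $x^*$. Since $x_{n+1}\in Q_{n+1}$, both $u_n$ and $y_n$ also converge to $x^*$. Continuity and $\alpha_n\ge\alpha$ give $Tx^*=x^*=Vx^*$. Thus $x^*\in\Omega$, and the bound on $\|x_n-x_0\|$ gives $x^*=P_\Omega x_0$. $\square$

## 4. Numerical Example

The following example exhibits the failure in a space that is uniformly convex and uniformly smooth. All values come from the displayed formulas.

**Example 4.1.** Let $X=\ell_4^3$ and $0<\varepsilon<1/4$. Put $u=(\varepsilon^2,-\varepsilon^2,\varepsilon)$ and $C=[-u,u]$. Define

$$S(su)=(1+2\varepsilon^2,\,1+2\varepsilon^2,\,0)-4\varepsilon^2(\max\{s,0\},\,\max\{-s,0\},\,0),$$

and let $D=S(C)$. Since $\|u\|\ge\varepsilon$, the mapping $S$ is $4\varepsilon$-Lipschitz. The set $D$ is an L-shaped arc with corner $S0$ and endpoints $S(\pm u)$. For $|t|\le1$,

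$$\|S(-u)-tu\|^4=\|Su+tu\|^4=2+\varepsilon^4\big(12(2-t)^2+t^4\big)+2\varepsilon^8(2-t)^4.$$

This expression is strictly decreasing in $t$. Hence $P_CS(-u)=u$ and $P_CSu=-u$.

Moving from either endpoint of $D$ toward its corner increases one positive coordinate of $y-x$, for every $x\in C$, and leaves the others unchanged. The distance from $C$ therefore increases strictly. Consequently,

$$d^4=2+13\varepsilon^4+2\varepsilon^8,\qquad C_0=\{\pm u\},\qquad D_0=S(C_0).$$

The triple is admissible, every proximal orbit alternates between $u$ and $-u$, and $\mathrm{Best}_CS=\emptyset$. By symmetry, $P_CS0=0$. So the identity in Theorem 3.1 fails as well. Table 1 compares the displacements at $\pm u$ and $0$ with $d$.

| $\varepsilon$ | Lipschitz bound | $d^4$ | $\Vert u-Su\Vert^4$ | $\Vert 0-S0\Vert^4$ |
|---|---|---|---|---|
| 0.2 | 0.8 | 2.02080512 | 2.17481472 | 2.72097792 |
| 0.1 | 0.4 | 2.00130002 | 2.01090162 | 2.16486432 |
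| 0.01 | 0.04 | 2.00000013 | 2.00000109 | 2.00160048 |

Table 1: Values for Example 4.1, rounded to eight decimal places.
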